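# Online Persistent (Co)Homology in Subcubic Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard persistence algorithm is online: it reports the pair and the representative of each simplex before reading the next. It takes cubic time, whereas the algorithms that run in matrix multiplication time need the filtration in advance. We show that simplicial filtrations can be processed in subcubic time with no lookahead. Our algorithms are randomized, and our bounds count field operations in total over $n$ steps. We report the pairs of an ordinary or zigzag filtration online in time $O(n^{2.284})$. For ordinary filtrations we also report, online, the columns of the decomposition $\mathbf R=\mathbf D\mathbf V$. This takes time $O(n^{2.523})$ for the lazy reduction and, without fast matrix multiplication, $\tilde O(n^{5/2})$ for the exhaustive reduction. For general cell complexes over a finite field, both reductions need essentially cubic time online, unless the online matrix–vector conjecture fails. Our main tool maintains the inverse of a nonsingular matrix with $\tilde O(n)$ non-zero entries, under entry updates and entry queries, in amortized time $O(n^{1.284})$.

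## 1 Introduction

Persistent homology [1, 2] records how the homology of a complex changes as its simplices arrive. The original algorithm follows the same order. It reads a simplex, reduces its column, and reports which class, if any, the simplex destroys. The algorithm for zigzag persistence [3], where simplices may also leave, works in the same way. Such *online* algorithms are needed when the data arrive as a stream, or when the next simplex is chosen after seeing the effect of the last. They spend $O(n^2)$ time per step, and the cubic total is attained [4]. Recent algorithms for updating zigzag representatives also pay quadratic time to lengthen a filtration [5].

The asymptotically faster algorithms are offline. Milosavljević et al. [6] compute zigzag barcodes in matrix multiplication time $O(n^\omega)$. Morozov and Skraba [7] obtain that bound for the two decompositions $\mathbf R=\mathbf D\mathbf V$ used in applications, the exhaustive [8] and the lazy [9]. Both papers apply blocks of pivots to blocks of later columns, and the row algorithm of [7] starts at the end of the filtration. The output-sensitive algorithm of Chen and Kerber [10] is offline as well. We know of no published worst-case bound below cubic for the online problem.

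We prove the following bounds for simplicial complexes of any dimension. They are totals over $n$ steps, and the algorithms are correct with high probability.

| Reported at each step | Filtration | Total time | Theorem |
|---|---|---|---|
| persistence pair | ordinary or zigzag | $O(n^{2.284})$ | 5.3 |
| exhaustive columns of $\mathbf R,\mathbf V$, and a cocycle | ordinary | $\tilde O(n^{5/2})$ | 6.1 |
| lazy columns of $\mathbf R,\mathbf V$ | ordinary | $O(n^{2.523})$ | 6.2 |

These exponents use only published bounds on matrix multiplication [11, 12], under which the offline algorithms take $O(n^{2.372})$ time. Recent preprints give better bounds in characteristic zero, including $\omega\le 9/4$ [13, 14]. With them our first exponent becomes $2.254$, just above the offline $2.25$. For representatives, some restriction on the complex is necessary under the online matrix–vector conjecture (Theorem 6.3).

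We reduce each problem to maintaining the inverse of a sparse matrix. Dynamic inverses were studied by Sankowski [15] and by van den Brand, Nanongkai and Saranurak [16]. The latter support entry updates and queries in $O(n^{1.407})$ time, or $O(n^{1.31})$ with the bounds of [14]. For sparse matrices we lower these exponents, in the amortized sense, to $1.284$ and $1.254$ (Theorem 4.3). We keep the two levels of delayed updates from [16], but we never form the explicit inverse on which they rest. In its place we store a table from which any row of the inverse follows by a few sparse products. The table is derived from the block Krylov factorization of Eberly et al. [17, 18], and at the block sizes we use it can be rebuilt in nearly quadratic time.

## 2 Preliminaries

A zigzag filtration is a sequence of simplicial complexes
$$\emptyset=K_0\leftrightarrow K_1\leftrightarrow\dots\leftrightarrow K_n$$
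in which each step inserts or deletes one simplex. It is *ordinary* if there are no deletions. Every simplex has $O(\log n)$ facets, because all its faces are present when it is inserted.

An online algorithm knows $n$, but sees step $t+1$ only after answering step $t$. To compute the *pairing*, it must say at each step whether a bar begins, and if not, which bar ends.

Coefficients lie in a field $\mathbb F$ that is either fixed and finite or of characteristic zero. A field operation takes unit time. Random elements are drawn from a set of size $n^{c}$, for a large constant $c$. If $\mathbb F$ is finite, we work in an extension of degree $O(\log n)$, at a polylogarithmic cost. "With high probability" means that the failure probability can be made smaller than any fixed inverse polynomial. The correct answers never depend on the random choices, so the guarantees also hold when the input is chosen in response to earlier answers.

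**Notation.**

- Matrices are set in bold. $\mathbf M[I,J]$ is the submatrix with rows $I$ and columns $J$, and a dot stands for all indices.
- $e_j$ is the $j$-th unit vector, and $\mathbf I$ is an identity matrix.
- $\tilde O$ hides polylogarithmic factors. An $N\times N$ matrix is *sparse* if it has $\tilde O(N)$ non-zero entries.

### 2.1 Persistence Algorithm

Let $\mathbf R=\mathbf D\mathbf V$ with $\mathbf V$ unit upper-triangular. For a non-zero column $j$ of $\mathbf R$, let $\mathbf{low}(j)$ be the largest index of a non-zero entry. The decomposition is *reduced* if these indices are distinct, and the positions $(\mathbf{low}(j),j)$ are then its *pivots*. When $\mathbf D$ is the boundary matrix of an ordinary filtration, the pivots are the persistence pairs.

By the Pairing Uniqueness Lemma [19], the number of pivots in any lower-left submatrix equals the rank of that submatrix of $\mathbf D$. This holds for every matrix $\mathbf D$, and it has three consequences.

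- **(P1)** The pivots depend only on $\mathbf D$. The pivots of a lower-left submatrix are the pivots of $\mathbf D$ that lie in it.
- **(P2)** Anti-transposition, the reflection in the anti-diagonal, takes pivots to pivots.
- **(P3)** The pivot rows $I$ are a basis of the row space, and the pivot columns $J$ are a basis of the column space. Hence $\mathbf D[I,J]$ is nonsingular.

**Lazy vs. Exhaustive.** Both reductions treat column $j$ by subtracting multiples of earlier non-zero columns of $\mathbf R$, and they repeat each operation in $\mathbf V$. The *lazy* reduction cancels the lowest non-zero entry for as long as that entry lies in the row of an earlier pivot. The *exhaustive* reduction cancels the entries in the rows of all earlier pivots [7, Algorithms 1 and 2].

### 2.2 Cycle Representatives

The representatives are the columns of $\mathbf R$ and $\mathbf V$. We describe them by linear systems. Suppose $\mathbf D[I,J]$ is nonsingular. For a vector $e$, let $\mathrm{elim}_{I,J}(e)$ be the unique vector $c$ such that
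$$c-e\ \text{ is supported on } J\qquad\text{and}\qquad(\mathbf Dc)[I]=0 .$$
Then $\mathbf Dc=\boldsymbol\Sigma e$, where
$$\boldsymbol\Sigma=\mathbf D-\mathbf D[\cdot,J]\,\mathbf D[I,J]^{-1}\,\mathbf D[I,\cdot]\tag{1}$$
is the Schur complement.

Fix a column $j$ and a threshold $\tau\ge0$. Let $I_\tau$ and $J_\tau$ be the rows and columns of the pivots $(i',j')$ with $i'>\tau$ and $j'<j$. By (P1) and (P3), $\mathbf D[I_\tau,J_\tau]$ is nonsingular. We write $\mathrm{elim}_\tau$ for the corresponding map.

**Lemma 2.1.**

1. *In the exhaustive reduction, $\mathbf V[\cdot,j]=\mathrm{elim}_0(e_j)$.*
2. *In the lazy reduction, consider the first moment, if there is one, at which column $j$ of $\mathbf R$ vanishes in all rows greater than $\tau$. At that moment column $j$ of $\mathbf V$ equals $\mathrm{elim}_\tau(e_j)$.*
3. *If column $j$ has a pivot in row $i$, then the final lazy column $\mathbf V[\cdot,j]$ is supported on $\{j\}\cup J_i$.*

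*Proof.* Only pivot columns are ever subtracted, so by induction $\mathbf V[\cdot,j]-e_j$ is supported on $J_0$. In the exhaustive reduction $\mathbf R[I_0,j]=0$, which gives the first claim.

We prove the other two together, by induction on $j$. Up to the moment in the second claim, every subtracted column $j'$ has $\mathbf{low}(j')>\tau$. By the third claim for $j'$, the vector $\mathbf V[\cdot,j']$ is supported on $J_\tau$. Both conditions that define $\mathrm{elim}_\tau(e_j)$ therefore hold. For $\tau=i$ that moment is the end of the reduction of column $j$, which gives the third claim. ∎

The third claim also appears in [9].

### 2.3 Zigzag Filtrations

We encode a zigzag by a matrix that gains a column on the right at each insertion, and a row at the top at each deletion. This is an algebraic variant of the conversion of Dey and Hou [20], ordered so that it can be built online.

Each insertion creates a new *cell*, even if the same simplex was present before. The boundary $\partial\sigma$ of a cell is formed from the cells present when it is inserted. For each cell $\sigma$ that is eventually deleted, add a generator $\bar\sigma$ of degree $\dim\sigma-1$. Put $\bar\sigma=0$ for the other cells, extend the bar linearly, and define
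$$d\sigma=\partial\sigma+\bar\sigma,\qquad d\bar\sigma=-\overline{\partial\sigma}.$$
The second formula is consistent when $\bar\sigma=0$, since the faces of a cell that is never deleted are never deleted. Substitution gives $dd=0$.

Give position $n+t$ to a cell inserted at step $t$. Give position $n+1-t$ to $\bar\sigma$ if $\sigma$ is deleted at step $t$. In both cases the generator *arrives* at step $t$. Let $\mathbf D$ be the $2n\times2n$ matrix of $d$, with zero rows and columns at the unused positions. Faces are inserted before their cofaces and deleted after them, so $\mathbf D$ is strictly upper-triangular. It has $O(n\log n)$ non-zero entries.

Let $\mathbf D_t$ keep the entries of $\mathbf D$ in rows at least $n+1-t$ and columns at most $n+t$, and be zero elsewhere. It is determined by the first $t$ steps. It differs from $\mathbf D_{t-1}$ only in the column of an inserted cell $\sigma$, or only in the row of $\bar\sigma$ for a deleted cell. By (P1), its pivots are the pivots of $\mathbf D$ whose two generators have both arrived.

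**Lemma 2.2.** *The zigzag barcode consists of a bar $[t_1,t_2-1]$ for each pivot of $\mathbf D$ whose generators arrive at steps $t_1<t_2$, and a bar $[t_1,n]$ for each unpaired generator arriving at step $t_1$. The degree of the bar is that of the generator arriving at $t_1$.*

*Proof.* Let $C_t$ be the span of the positions at most $n+t$, modulo the span of the positions at most $n-t$. An insertion gives an inclusion $C_{t-1}\to C_t$, and a deletion gives a quotient map $C_t\to C_{t-1}$. The chain complex of $K_t$ is a subcomplex of $C_t$, and these maps restrict to the inclusions of the filtration.

The quotient of $C_t$ by this subcomplex is spanned by $\sigma$ and $\bar\sigma$ for the cells deleted by step $t$. It has the contracting homotopy $\bar\sigma\mapsto\sigma$, $\sigma\mapsto0$. So the zigzag modules $H(K_t)$ and $H(C_t)$ are isomorphic.

A reduced decomposition of $\mathbf D$ gives a homogeneous, upper-triangular change of basis after which $dv_j=v_i$ for every pivot $(i,j)$, and $d$ vanishes on the other basis vectors [2, 21]. Such a change preserves the spans that define $C_t$. Thus $H(C_t)$ has as a basis the vectors that have arrived by step $t$ and whose partners, if any, have not. The maps send each basis vector to itself or to zero, which gives the stated bars. ∎

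## 3 Matrix Preliminaries

We let $\omega$ be any exponent such that $N\times N$ matrices can be multiplied in $\tilde O(N^\omega)$ time. Likewise, $\omega(1,u,v)$ is any exponent achievable for products with dimensions $N$, $N^u$ and $N^v$, in every order. Call $\rho$ **admissible** if, for some $0<u\le v\le 3/4$,
$$\rho\ \ge\ \max\{\,2-v,\ \ 1+(\omega-2)v,\ \ u+v,\ \ \omega(1,u,v)-u\,\}.\tag{2}$$
Appendix A shows that $1.2839$ is admissible over every field, that $3/2$ is admissible with schoolbook multiplication, and that every admissible $\rho$ is at least $5/4$.

**Block Krylov Matrices.** We pad matrices with an identity block so that $N$ is a power of two. Write $N=ms$, and let $\mathbf B$ be the $N\times s$ matrix made of $m$ stacked copies of the $s\times s$ identity. For an $N\times N$ matrix $\mathbf A$, put
$$\mathbf K_r=\begin{bmatrix}\mathbf B&\mathbf A\mathbf B&\cdots&\mathbf A^{m-1}\mathbf B\end{bmatrix},$$
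and let $\mathbf K_\ell$ have block rows $\mathbf B^T\mathbf A^k$ for $0\le k<m$. With $\mathbf h_k=\mathbf B^T\mathbf A^k\mathbf B$, the matrix
$$\mathbf H=\mathbf K_\ell\,\mathbf A\,\mathbf K_r=[\,\mathbf h_{k+j+1}\,]_{0\le k,j<m}\tag{3}$$
is block Hankel. We use two known results.

**Lemma 3.1** ([22, 18]). *Let $\mathbf M$ be nonsingular. One can sample matrices $\mathbf C_\ell$ and $\mathbf C_r$, each the product of a diagonal and a triangular Toeplitz matrix, so that with high probability $\mathbf A=\mathbf C_\ell\mathbf M\mathbf C_r$, $\mathbf K_\ell$ and $\mathbf K_r$ are all nonsingular.*

*Proof.* Multiply $\mathbf M$ on the left by a random unit upper-triangular Toeplitz matrix, and on the right by a random unit lower-triangular one. With high probability, all leading principal minors of the product $\mathbf M'$ are non-zero [22, Theorem 2]. Now multiply $\mathbf M'$ on both sides by $\mathrm{diag}(\delta_1\mathbf I,\dots,\delta_m\mathbf I)$. Under this condition on the minors, $\det\mathbf K_r$ is a non-zero polynomial in $\delta_1,\dots,\delta_m$ [18, Theorem 2.1]. By transposition, so is $\det\mathbf K_\ell$. Both have degree $O(N^2)$, so random values of the $\delta_k$ suffice by the Schwartz–Zippel lemma. ∎

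**Lemma 3.2** ([23, 24]; see also [18, 25]). *If $\mathbf H$ is nonsingular, then in $\tilde O(ms^\omega)$ time one can write $\mathbf H^{-1}$ as a difference of two products, each of a block Hankel and a block Toeplitz matrix. Multiplication by $\mathbf H^{-1}$, on either side, then takes $\tilde O(ms^2)$ time for one vector and $\tilde O(ms^\omega)$ time for $s$ vectors.*

If $\mathbf M$ is sparse, a vector can be multiplied by $\mathbf A$, on either side, in $\tilde O(N)$ time. Multiplying it by $\mathbf K_\ell$ or $\mathbf K_r$ takes $\tilde O(mN)$ time, by repeated multiplication or by Horner's rule. Computing $\mathbf h_1,\dots,\mathbf h_{2m}$ takes $\tilde O(N^2)$ time. By (3),
$$\mathbf M^{-1}=\mathbf C_r\mathbf K_r\mathbf H^{-1}\mathbf K_\ell\mathbf C_\ell .$$
Taking $s=\Theta(\sqrt N)$ gives the solver of Eberly et al.

**Lemma 3.3** ([17, 18]). *Let $\mathbf M$ be sparse and nonsingular. After $\tilde O(N^2)$ preprocessing, which succeeds with high probability, any vector can be multiplied by $\mathbf M^{-1}$, on either side, in $\tilde O(N^{3/2})$ time.*

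## 4 Sparse Inverse Algorithms

### 4.1 Rows on Demand

Lemma 3.3 is too slow to be called at every step of the pairing algorithm. A larger block size makes the Krylov matrices cheaper to apply, but it makes $\mathbf H^{-1}$ more expensive. Casacuberta and Kyng [25] write out $\mathbf H^{-1}$ explicitly, at the cost of a product with dimensions $N$, $s$ and $N$.

We avoid that product by doubling the length of the Krylov sequence. The dense work can then be done on $s\times s$ polynomial matrices alone, and everything else is a sparse product.

> **Algorithm 1: Row Table$(\mathbf M,s)$**
>
> 1. Sample $\mathbf C_\ell,\mathbf C_r$ as in Lemma 3.1, and compute $\mathbf h_1,\dots,\mathbf h_{2m}$.
> 2. Find $\mathbf F(z)=\sum_{j\le m}\mathbf F_jz^j$ with $\mathbf F_m=\mathbf I$ and $\sum_j\mathbf h_{k+j+1}\mathbf F_j=\mathbf 0$ for $0\le k<m$.
> 3. Find $\mathbf P(z)=\sum_{j<m}\mathbf P_jz^j$ such that $\sum_j\mathbf P_j\mathbf h_{j+k+1}$ is $\mathbf 0$ for $0\le k<m-1$, and $\mathbf I$ for $k=m-1$.
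> 4. Compute $\boldsymbol\Phi(z)=\mathbf F(z)\mathbf P(z)=\sum_j\boldsymbol\Phi_jz^j$.
> 5. Set $\mathbf Z_{2m-1}=\mathbf 0$. For $j=2m-1,\dots,1$, set $\mathbf Z_{j-1}=\mathbf A\mathbf Z_j+\mathbf B\boldsymbol\Phi_j$.
> 6. Store the $N\times s$ matrices $\mathbf C_r\mathbf Z_j$.

Lines 2 and 3 are linear systems with matrix $\mathbf H$ and $s$ right-hand sides. The next proof uses the standard calculus of resolvents of matrix polynomials [26].

**Lemma 4.1.** *If $\mathbf H$ is nonsingular, then $\mathbf A^{-1}=\sum_{j=0}^{2m-2}\mathbf Z_j\mathbf B^T\mathbf A^j$.*

*Proof.* Line 2 says that $\mathbf K_\ell\mathbf A\sum_j\mathbf A^j\mathbf B\mathbf F_j=\mathbf 0$. Since $\mathbf K_\ell\mathbf A$ is nonsingular, the sum vanishes. That sum is the remainder of $\mathbf B\mathbf F(z)$ on left division by $z\mathbf I-\mathbf A$. Hence
$$(z\mathbf I-\mathbf A)\,\mathbf Y(z)=\mathbf B\,\mathbf F(z)\tag{4}$$
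for a polynomial matrix $\mathbf Y$ of degree at most $m-1$. Multiply (4) by $\mathbf P$ on the right and compare coefficients. This gives the recurrence of line 5, so $\mathbf Z(z)=\sum_j\mathbf Z_jz^j$ equals $\mathbf Y\mathbf P$.

We now work with Laurent series in $1/z$, and write $\mathrm{res}$ for the coefficient of $z^{-1}$. Let
$$\boldsymbol\Theta(z)=\mathbf B^T\mathbf A(z\mathbf I-\mathbf A)^{-1}\mathbf B=\sum_{k\ge0}\mathbf h_{k+1}z^{-k-1}.$$
Line 3 says that $\mathbf P\boldsymbol\Theta=\mathbf P'+z^{-m}\mathbf I+O(z^{-m-1})$ for a polynomial matrix $\mathbf P'$. Therefore $(\mathbf P\boldsymbol\Theta-\mathbf P')\mathbf F=\mathbf I+O(z^{-1})$. The left side is a polynomial, because $\boldsymbol\Theta\mathbf F=\mathbf B^T\mathbf A\mathbf Y$ by (4). So it equals $\mathbf I$, and $\mathbf P\boldsymbol\Theta=\mathbf P'+\mathbf F^{-1}$. Using (4) again,
$$\mathbf Z\boldsymbol\Theta=\mathbf Y\mathbf P'+\mathbf Y\mathbf F^{-1}=\mathbf Y\mathbf P'+(z\mathbf I-\mathbf A)^{-1}\mathbf B .$$
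Let $\mathbf X$ be the sum in the statement. For every $k\ge0$,
$$\mathbf X\mathbf A\cdot\mathbf A^k\mathbf B=\sum_j\mathbf Z_j\mathbf h_{j+k+1}=\mathrm{res}\big(z^k\mathbf Z\boldsymbol\Theta\big)=\mathrm{res}\big(z^k(z\mathbf I-\mathbf A)^{-1}\mathbf B\big)=\mathbf A^k\mathbf B .$$
Thus $\mathbf X\mathbf A\mathbf K_r=\mathbf K_r$. Since $\mathbf K_r$ is nonsingular, $\mathbf X\mathbf A=\mathbf I$. ∎

**Lemma 4.2.** *Let $\mathbf M$ be sparse and nonsingular. Algorithm 1 takes $\tilde O(N^2+Ns^{\omega-1})$ time and succeeds with high probability. Afterwards, any row of $\mathbf M^{-1}$ can be computed in $\tilde O(N^2/s)$ time.*

*Proof.* Lines 1, 5 and 6 multiply $O(N)$ vectors by $\mathbf A$, $\mathbf B$, $\mathbf B^T$ or $\mathbf C_r$. Lines 2–4 take $\tilde O(ms^\omega)$ time, by Lemma 3.2 and fast polynomial multiplication. By Lemma 4.1,
$$\mathbf M^{-1}[i,\cdot]=\Big(\sum_j(\mathbf C_r\mathbf Z_j)[i,\cdot]\ \mathbf B^T\mathbf A^j\Big)\,\mathbf C_\ell .$$
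The rows $(\mathbf C_r\mathbf Z_j)[i,\cdot]$ are read from the table. Horner's rule evaluates the sum with $O(m)$ products of a single vector with $\mathbf A$. ∎

### 4.2 Dynamic Inverse

The matrix $\mathbf M$ now changes. An *update* changes at most two entries, and a *query* asks for one entry of $\mathbf M^{-1}$. Both are called *operations*, and each names at most four indices. A *solve* multiplies a given vector by $\mathbf M^{-1}$, on either side.

**Epochs and phases.** Take $u,v$ as in (2), and let $a\le b$ be $N^u$ and $N^v$ rounded up to powers of two. Divide the operations into *epochs* of length $b$, and each epoch into *phases* of length $a$.

Let $\mathbf M_0$ and $\mathbf M_1$ be the matrix at the start of the current epoch and of the current phase. Let $S$ be the set of indices named in earlier phases of the epoch, and $T$ the set named so far in the current phase. Then
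$$\boldsymbol\Delta=\mathbf M_1-\mathbf M_0\qquad\text{and}\qquad\boldsymbol\Gamma=\mathbf M-\mathbf M_1$$
are supported on $S\times S$ and $T\times T$, where $|S|\le4b$ and $|T|\le4a$. The inverses $\mathbf G_0,\mathbf G_1,\mathbf G$ of $\mathbf M_0,\mathbf M_1,\mathbf M$ satisfy
$$\mathbf G_1=\mathbf G_0-\mathbf G_0\boldsymbol\Delta\mathbf G_1=\mathbf G_0-\mathbf G_1\boldsymbol\Delta\mathbf G_0,\tag{5}$$
$$\mathbf G=\mathbf G_1-\mathbf G_1\boldsymbol\Gamma\mathbf G=\mathbf G_1-\mathbf G\boldsymbol\Gamma\mathbf G_1.\tag{6}$$
Besides $\boldsymbol\Delta$ and $\boldsymbol\Gamma$, we store:

1. the row table of $\mathbf M_0$ with $s=b$, and the solver of Lemma 3.3 for $\mathbf M_0$;
2. the matrix $\mathbf E=\boldsymbol\Delta\mathbf G_1$, which is zero outside the rows $S$;
3. the rows $\mathbf G_0[T,\cdot]$ and the block $\mathbf W=\mathbf G[T,T]$.

At the start of an epoch we rebuild the first item with fresh randomness, and set $S=T=\emptyset$ and $\mathbf E=\mathbf 0$.

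**Operations.** We first add to $T$, one at a time, each new index $i$ that the operation names. To do so, compute $\mathbf G_0[i,\cdot]$ from the table. By (5),
$$\mathbf G_1[p,q]=\mathbf G_0[p,q]-\mathbf G_0[p,S]\,\mathbf E[S,q].\tag{7}$$
This gives the $O(a)$ entries $\mathbf G_1[T,i]$ and $\mathbf G_1[i,T\cup\{i\}]$ in $O(ab)$ time. Write $\boldsymbol\Gamma_T=\boldsymbol\Gamma[T,T]$. By (6),
$$\mathbf G[T,i]=\mathbf G_1[T,i]-\mathbf W\boldsymbol\Gamma_T\mathbf G_1[T,i],\qquad \mathbf G[i,q]=\mathbf G_1[i,q]-\mathbf G_1[i,T]\,\boldsymbol\Gamma_T\,\mathbf G[T,q].$$
Applying the first formula, and then the second for $q\in T\cup\{i\}$, extends $\mathbf W$ in $O(a^2)$ time.

A query is now read from $\mathbf W$. An update adds a block $\boldsymbol\gamma$ on $T'\times T'$, where $T'\subseteq T$ and $|T'|\le4$. The Woodbury identity gives the new block in $O(a^2)$ time:
$$\mathbf W\gets\mathbf W-\mathbf W[\cdot,T']\,\boldsymbol\gamma\,\big(\mathbf I+\mathbf W[T',T']\boldsymbol\gamma\big)^{-1}\,\mathbf W[T',\cdot].$$
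The small inverse exists whenever the updated matrix is nonsingular.

**End of a phase.** Compute all of $\mathbf G_1[T,\cdot]$ from (7) by one matrix product. By (6), $\mathbf G[T,\cdot]=(\mathbf I-\mathbf W\boldsymbol\Gamma_T)\,\mathbf G_1[T,\cdot]$. This gives $\mathbf E'=\boldsymbol\Gamma\mathbf G$, which is zero outside the rows $T$. By (6) again,
$$(\boldsymbol\Delta+\boldsymbol\Gamma)\,\mathbf G=\mathbf E-\mathbf E[\cdot,T]\,\mathbf E'[T,\cdot]+\mathbf E' ,$$
and this is the new $\mathbf E$. We then add $\boldsymbol\Gamma$ to $\boldsymbol\Delta$, merge $T$ into $S$, and reset $\boldsymbol\Gamma$ and $T$. Every product here has dimensions $O(a)$, $O(b)$ and $N$, in some order.

**Solves.** Let $y$ be a row vector, and compute $y_0=y\mathbf G_0$ by Lemma 3.3. By (5),
$$(y\mathbf G_1)[S]=y_0[S]-y_0[S]\,\mathbf E[S,S],\qquad y\mathbf G_1=\big(y-(y\mathbf G_1)\boldsymbol\Delta\big)\mathbf G_0 .$$
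The right side of the second formula needs only the entries given by the first. So we can multiply any row vector by $\mathbf G_1$ with two calls to Lemma 3.3 and $O(N+b^2)$ further work. In the same way, with $y_1=y\mathbf G_1$, equation (6) gives
$$(y\mathbf G)[T]=y_1[T]-y_1[T]\,\boldsymbol\Gamma_T\mathbf W,\qquad y\mathbf G=\big(y-(y\mathbf G)\boldsymbol\Gamma\big)\mathbf G_1 .$$
For column vectors we keep a second copy of the structure for $\mathbf M^T$.

**Running Time Analysis.** By Lemmas 3.3 and 4.2, the amortized cost of an operation is
$$\tilde O\Big(\underbrace{\frac{N^2+Nb^{\omega-1}}{b}}_{\text{new epoch}}+\underbrace{\frac{N^{\omega(1,u,v)}}{a}}_{\text{end of phase}}+\underbrace{\frac{N^2}{b}+ab}_{\text{operation}}\Big),$$
which is $\tilde O(N^\rho)$ by (2). A solve takes $\tilde O(N^{3/2}+b^2)$ time, and $b^2=O(N^{3/2})$ because $v\le3/4$. The only possible failure is in the preprocessing for an epoch. We have proved the following.

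**Theorem 4.3.** *Let $\rho$ be admissible, and let $\mathbf M$ be an $N\times N$ matrix that is sparse and nonsingular at all times. Any $k$ updates and queries, where $N\le k\le N^{O(1)}$, can be processed online in total time $\tilde O(kN^\rho)$, including preprocessing. Each solve takes a further $\tilde O(N^{3/2})$ time. With high probability all answers are correct.*

## 5 Online Pairing Algorithm

By Lemma 2.2, it suffices to find at each step the pivot of $\mathbf D_t$ that is not a pivot of $\mathbf D_{t-1}$, if there is one. Let $I$ and $J$ be the pivot rows and columns of $\mathbf D_{t-1}$. Let $\boldsymbol\Sigma$ be the Schur complement (1) of $\mathbf D_t$ with respect to them.

**Lemma 5.1.** *After an insertion, $\boldsymbol\Sigma$ vanishes outside the new column, and the new pivot is at the lowest non-zero entry of $\boldsymbol\Sigma$. After a deletion, $\boldsymbol\Sigma$ vanishes outside the new row, and the new pivot is at its leftmost non-zero entry. If $\boldsymbol\Sigma=\mathbf 0$, there is no new pivot.*

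*Proof.* Suppose column $j$ is inserted. The old columns are combinations of the columns $J$, so $\boldsymbol\Sigma$ vanishes on them. The vector $\boldsymbol\Sigma[\cdot,j]$ is the new column plus a combination of earlier ones, and it vanishes in the rows $I$. Appending it to a reduced form of $\mathbf D_{t-1}$ therefore gives a reduced form of $\mathbf D_t$. The case of a deletion follows by (P2). ∎

Writing out the non-zero row or column of $\boldsymbol\Sigma$ would cost a solve. Instead we locate its extreme entry by binary search on random linear combinations, as in the linear independence oracles of Storjohann and Yang [27]. We arrange for these combinations to be entries of the inverse of a sparse matrix.

**Setup.** Choose a random element $\xi$. Let $\mathbf L$ have ones on the diagonal and $-\xi$ just above it, so that $\mathbf L^{-1}[p,q]=\xi^{q-p}$ for $q\ge p$. Let $\mathbf Q$ and $\boldsymbol\Pi$ be initially zero. To *record* a pivot $(i,j)$, set $\mathbf Q[j,i]=1$ and $\boldsymbol\Pi[i,i]=1$ in a single update. We apply Theorem 4.3 to
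$$\mathbf M=\begin{bmatrix}\mathbf L&\mathbf 0&\mathbf 0&\mathbf 0\\-\mathbf I&\mathbf I&\mathbf Q&\mathbf 0\\\mathbf 0&\mathbf D&\boldsymbol\Pi-\mathbf I&\mathbf 0\\\mathbf 0&-\mathbf D&\mathbf 0&\mathbf L\end{bmatrix},\tag{8}$$
where $\mathbf D$ holds the entries written so far. Let $\boldsymbol\Lambda=\mathbf D\mathbf Q+\mathbf I-\boldsymbol\Pi$. Its $i$-th column is $\mathbf D[\cdot,j]$ if $(i,j)$ is recorded, and $e_i$ otherwise.

**Lemma 5.2.** *Let $I$ and $J$ be the rows and columns of the recorded pivots, and suppose $\mathbf D[I,J]$ is nonsingular. Then:*

1. *$\mathbf M$ is nonsingular, and block $(3,3)$ of $\mathbf M^{-1}$ is $-\boldsymbol\Lambda^{-1}$;*
2. *one solve with $\mathbf M$ computes $\mathrm{elim}_{I,J}(e)$, for any vector $e$;*
3. *block $(4,1)$ of $\mathbf M^{-1}$ is $\boldsymbol\Psi=\mathbf L^{-1}\boldsymbol\Sigma\,\mathbf L^{-1}$.*

*Proof.* Expanding along the unit columns gives $\det\boldsymbol\Lambda=\pm\det\mathbf D[I,J]$. The matrix $\mathbf M$ is block lower-triangular if its two middle block rows and columns are grouped together. Within that group, the Schur complement of $\mathbf I$ is $-\boldsymbol\Lambda$. This proves the first claim.

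Now solve the system with right-hand side $(\mathbf Le,0,0,0)$. The solution has the form $(e,c,y,h)$, where
$$c=e-\mathbf Qy,\qquad\mathbf Dc=(\mathbf I-\boldsymbol\Pi)y,\qquad\mathbf Lh=\mathbf Dc .$$
Thus $c-e$ is supported on $J$, and $\mathbf Dc$ vanishes on $I$. So $c=\mathrm{elim}_{I,J}(e)$ and $h=\mathbf L^{-1}\boldsymbol\Sigma e$. ∎

> **Algorithm 2: Online Pairing (step $t$)**
>
> 1. Write the new entries of $\mathbf D_t$ into $\mathbf M$, one at a time.
> 2. If the step adds column $j$, find by binary search the largest $i$ with $\boldsymbol\Psi[i,j]\ne0$.
> 3. If the step adds row $i$, find by binary search the smallest $j$ with $\boldsymbol\Psi[i,j]\ne0$.
> 4. If there is no such index, report that a bar begins. Otherwise report the pair $(i,j)$ and record it.

**Theorem 5.3.** *Let $\rho$ be admissible. With high probability, Algorithm 2 computes the pairing of a simplicial zigzag filtration with $n$ steps online, in total time $\tilde O(n^{1+\rho})$. In particular, $O(n^{2.284})$ time suffices.*

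*Proof.* Assume inductively that the recorded pivots are those of $\mathbf D_{t-1}$. Line 1 does not change $\mathbf D[I,J]$, so $\mathbf M$ stays nonsingular by (P3) and Lemma 5.2. We have
$$\boldsymbol\Psi[i,j]=\sum_{i'\ge i,\ j'\le j}\xi^{(i'-i)+(j-j')}\,\boldsymbol\Sigma[i',j'].$$
By Lemma 5.1, $\boldsymbol\Sigma$ is supported on one row or one column, so the non-zero terms have distinct exponents. These exponents are less than $4n$, and $\boldsymbol\Sigma$ does not depend on $\xi$. Take a union bound over all $t$, $i$ and $j$. With high probability, $\boldsymbol\Psi[i,j]\ne0$ exactly when $\boldsymbol\Sigma$ has a non-zero entry in a row at least $i$ and a column at most $j$.

This condition is monotone in $i$ and in $j$. The binary search therefore finds the new pivot described in Lemma 5.1. After line 4 the recorded pivots are those of $\mathbf D_t$, so $\mathbf M$ is again nonsingular. Lemma 2.2 turns the pivots into bars.

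The matrix $\mathbf M$ has order $O(n)$ and $O(n\log n)$ non-zero entries. Over all steps there are $O(n\log n)$ updates and queries, and no solves. Theorem 4.3 gives the running time. ∎

**Remark 5.4.** If only Betti numbers are wanted, the length of the sequence does not matter. Suppose the complex never has more than $n$ simplices. After every $n$ steps, restart the algorithm and insert the current complex. Over any sequence of at least $n$ insertions and deletions, this maintains all Betti numbers in amortized time $O(n^{1.284})$, and each answer is correct with high probability.

## 6 Online Representatives

In this section the filtration is ordinary and $\mathbf D$ is its $n\times n$ boundary matrix. Step $j$ reveals column $j$, and we must output $\mathbf V[\cdot,j]$ and $\mathbf R[\cdot,j]$. For a simplicial filtration the second follows from the first by a sparse product.

### 6.1 Exhaustive Reduction

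When a pair $(i,j)$ is found, we also output a *cocycle representative*. This is a cochain $\phi$ with
$$\phi[i]=1,\qquad \phi[i']=0\ \text{ for } i'<i,\qquad \phi\,\mathbf D[\cdot,j']=0\ \text{ for } j'<j,\qquad \phi\,\mathbf D[\cdot,j]\ne0 .$$
These are the conditions on the corresponding column of $\mathbf V$ in a reduced decomposition of the anti-transpose of $\mathbf D$ [21].

**Theorem 6.1.** *For an ordinary simplicial filtration with $n$ simplices, the exhaustive columns of $\mathbf R$ and $\mathbf V$, and a cocycle representative of every pair, can be computed online in total time $\tilde O(n^{5/2})$. The algorithm is correct with high probability and uses no fast matrix multiplication.*

*Proof.* Run Algorithm 2 with $\rho=3/2$. At step $j$, before recording a pivot, compute $\mathbf V[\cdot,j]=\mathrm{elim}_0(e_j)$. This takes one solve, by Lemmas 2.1 and 5.2.

If the pair $(i,j)$ is found, a second solve gives $\phi=\boldsymbol\Lambda^{-1}[i,\cdot]$, again before the pivot is recorded. The equation $\phi\boldsymbol\Lambda=e_i^T$ says that $\phi-e_i^T$ is supported on $I$ and that $\phi\,\mathbf D[\cdot,J]=0$. Row $i$ contains no pivot among the first $j-1$ columns. In those columns it is therefore a combination of the pivot rows below it. That relation solves the same equation, so it equals $\phi$. This gives the first three conditions. Finally, $\phi\,\mathbf D[\cdot,j]=\boldsymbol\Sigma[i,j]\ne0$.

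There are at most $2n$ solves, each taking $\tilde O(n^{3/2})$ time. ∎

A recent preprint [28] uses fast matrix multiplication to read about $n$ entries of a dense dynamic inverse in $O(n^{1.4999})$ time per update. The interest of Theorem 6.1 is that it reaches essentially the same exponent with schoolbook products.

### 6.2 Lazy Reduction

The lazy column is harder to compute. By Lemma 2.1 it is $\mathrm{elim}_i(e_j)$, where the threshold $i=\mathbf{low}(j)$ is learned only at step $j$. Consecutive steps can thus require systems that differ in most of their rows and columns.

We prepare for a sparse set of thresholds. Fix a width $w$, and keep one copy of (8) for each $\tau=0,w,2w,\dots,\lceil n/w\rceil w$. Every copy receives all entries of $\mathbf D$, but copy $\tau$ records only the pivots in rows greater than $\tau$. By (P1), (P3) and Lemma 5.2, each copy stays nonsingular, and one solve in copy $\tau$ evaluates $\mathrm{elim}_\tau$.

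One solve brings the lazy reduction to within $w$ rows of its end. We carry out the remaining subtractions on $O(w)$ coordinates only, and a second solve recovers the other coordinates.

> **Algorithm 3: Online Lazy Reduction (step $j$)**
>
> 1. Write column $j$ into every copy. Find $i=\mathbf{low}(j)$ in copy $0$, as in Algorithm 2.
> 2. If there is no pivot, output $\mathbf V[\cdot,j]=\mathrm{elim}_0(e_j)$ and $\mathbf R[\cdot,j]=0$, and stop.
> 3. Set $\tau=\lceil i/w\rceil w$. Let $Z$ be the rows in $(\tau-w,\tau]$, and $J_Z$ the earlier columns with pivots in $Z$.
> 4. Set $r=(\mathbf D\cdot\mathrm{elim}_\tau(e_j))[Z]$ and $e=e_j$.
> 5. While the lowest non-zero entry of $r$ is in a row $i'>i$:
>     - let $j'$ be the column with $\mathbf{low}(j')=i'$, and let $\alpha=r[i']/\mathbf R[i',j']$;
>     - set $r\gets r-\alpha\,\mathbf R[Z,j']$ and $e[J_Z]\gets e[J_Z]-\alpha\,\mathbf V[J_Z,j']$.
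> 6. Output and store $\mathbf V[\cdot,j]=\mathrm{elim}_\tau(e)$ and $\mathbf R[\cdot,j]=\mathbf D\,\mathbf V[\cdot,j]$.
> 7. Record $(i,j)$ in every copy whose threshold is less than $i$.

**Theorem 6.2.** *Let $\rho$ be admissible. For an ordinary simplicial filtration with $n$ simplices, Algorithm 3 computes the lazy columns of $\mathbf R$ and $\mathbf V$ online, with high probability, in total time $\tilde O(n^{(5+2\rho)/3})$. This gives $O(n^{2.523})$ with fast matrix multiplication and $\tilde O(n^{8/3})$ without it.*

*Proof.* Line 2 is Lemma 2.1(2) with $\tau=0$. Suppose column $j$ has a pivot, and follow the standard lazy reduction of that column.

When the column of $\mathbf R$ first vanishes in all rows greater than $\tau$, the column of $\mathbf V$ equals $\mathrm{elim}_\tau(e_j)$. This vector is zero on $J_Z$, which is disjoint from $J_\tau$. So after line 4, $r$ is the restriction of the working column of $\mathbf R$ to $Z$. Likewise $e$ is the restriction of the working column of $\mathbf V$ to $\{j\}\cup J_Z$, extended by zeros.

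From then on, the lowest non-zero entry of the working column stays between rows $i$ and $\tau$, and hence in $Z$. The remaining subtractions and their multipliers are therefore determined by $r$. Line 5 performs exactly these subtractions on the two restrictions.

Let $c$ be the final lazy column of $\mathbf V$. It is supported on $\{j\}\cup J_Z\cup J_\tau$ by Lemma 2.1(3), so $c-e$ is supported on $J_\tau$. Also $\mathbf Dc$ vanishes on $I_\tau$, because $i\le\tau$. Hence $c=\mathrm{elim}_\tau(e)$, and line 6 is correct.

Maintaining the $O(n/w)$ copies takes $\tilde O(n^{2+\rho}/w)$ time in total. Each step adds at most two solves and $O(w^2)$ time in line 5. Take $w=\lceil n^{(1+\rho)/3}\rceil$, where we may assume $\rho\le3/2$. Since $\rho\ge5/4$, we have $w^2\ge n^{3/2}$. The total is
$$\tilde O\big(n^{2+\rho}/w+nw^2\big)=\tilde O\big(n^{(5+2\rho)/3}\big).\qquad∎$$

### 6.3 Dense Boundary Matrices

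The offline algorithms of [7] apply to any boundary matrix. Ours are unlikely to extend that far. In the *online matrix–vector* (OMv) problem one is given a Boolean $k\times k$ matrix, followed by $k$ Boolean vectors. Each Boolean product must be output before the next vector arrives. The OMv conjecture [29] states that for no $\varepsilon>0$ can this be done in $O(k^{3-\varepsilon})$ time with error probability at most $1/3$.

**Theorem 6.3.** *Assume the OMv conjecture, and fix a finite field and $\varepsilon>0$. No algorithm computes the lazy or the exhaustive columns of $\mathbf V$ online, with high probability and in total time $O(n^{3-\varepsilon})$, for all filtered two-dimensional CW complexes with $n$ cells, given by their boundary matrices.*

*Proof.* Let $\mathbf X$ be the Boolean matrix. Start with one vertex and loops $p_1,\dots,p_k,q_1,\dots,q_k$. Attach 2-cells $\alpha_l$ and $\beta_l$, for $1\le l\le k$, with
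$$\partial\alpha_l=p_l+\sum_r\mathbf X[r,l]\,q_r,\qquad\partial\beta_l=q_l .$$
These boundaries are a basis of the 1-chains. So these $2k$ columns have pivots, and no later 2-cell has one.

For a $0/1$ vector $x$, attach a 2-cell $\gamma$ with boundary $\sum_lx_lp_l$. By Lemma 2.1, its column of $\mathbf V$ in either reduction is
$$\gamma-\sum_lx_l\alpha_l+\sum_r(\mathbf Xx)_r\,\beta_r ,$$
which reveals $\mathbf Xx$ over the field.

Given a query vector, form $x$ by keeping each of its ones independently with probability $1/2$. If the Boolean product is zero in row $r$, then $(\mathbf Xx)_r=0$. Otherwise $(\mathbf Xx)_r\ne0$ with probability at least $1/2$. Repeating this $O(\log k)$ times per query solves OMv using $n=O(k\log k)$ cells. ∎

## 7 Discussion

For simplicial filtrations, the pairs and both standard choices of representatives can be produced in subcubic total time without seeing any future simplex. Sparsity enters twice: each step changes few entries on average, and the row table can be rebuilt by sparse products.

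Our bounds are amortized and our algorithms are randomized. We do not produce the matrix $\mathbf U=\mathbf V^{-1}$, which the offline algorithms supply, nor representatives for zigzag bars. We also have no superquadratic lower bound for simplicial input, so we do not know whether the lazy reduction is harder online than the exhaustive one.

Even with optimal matrix multiplication, our method stops at $n^{9/4}$ for the pairing and $n^{5/2}$ for the representatives. Whether the pairing can be computed online in time $n^{\omega+o(1)}$, whatever the true value of $\omega$, remains open.

## References

1. H. Edelsbrunner, D. Letscher, A. Zomorodian. Topological persistence and simplification. *Discrete Comput. Geom.* 28, 2002.
2. A. Zomorodian, G. Carlsson. Computing persistent homology. *Discrete Comput. Geom.* 33, 2005.
3. G. Carlsson, V. de Silva, D. Morozov. Zigzag persistent homology and real-valued functions. SoCG 2009.
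4. D. Morozov. Persistence algorithm takes cubic time in worst case. *BioGeometry News*, Duke University, 2005.
5. T. K. Dey, T. Hou, D. Morozov. Updating zigzag representatives efficiently. arXiv:2607.16153.
6. N. Milosavljević, D. Morozov, P. Skraba. Zigzag persistent homology in matrix multiplication time. SoCG 2011.
7. D. Morozov, P. Skraba. Persistent (co)homology in matrix multiplication time. arXiv:2412.02591.
8. D. Cohen-Steiner, A. Lieutier, J. Vuillamy. Lexicographic optimal homologous chains and applications to point cloud triangulations. *Discrete Comput. Geom.* 68, 2022.
9. A. Nigmetov, D. Morozov. Topological optimization with big steps. *Discrete Comput. Geom.* 72, 2024.
10. C. Chen, M. Kerber. An output-sensitive algorithm for persistent homology. SoCG 2011.
11. J. Alman, R. Duan, V. Vassilevska Williams, Y. Xu, Z. Xu, R. Zhou. More asymmetry yields faster matrix multiplication. SODA 2025.
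12. F. Le Gall, F. Urrutia. Improved rectangular matrix multiplication using powers of the Coppersmith–Winograd tensor. SODA 2018.
13. OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, 2026.
14. P. Uznański. Rectangular matrix multiplication from polynomial products. arXiv:2610.10494.
15. P. Sankowski. Dynamic transitive closure via dynamic matrix inverse. FOCS 2004.
16. J. van den Brand, D. Nanongkai, T. Saranurak. Dynamic matrix inverse: improved algorithms and matching conditional lower bounds. FOCS 2019.
17. W. Eberly, M. Giesbrecht, P. Giorgi, A. Storjohann, G. Villard. Solving sparse rational linear systems. ISSAC 2006.
18. W. Eberly, M. Giesbrecht, P. Giorgi, A. Storjohann, G. Villard. Faster inversion and other black box matrix computations using efficient block projections. ISSAC 2007.
19. D. Cohen-Steiner, H. Edelsbrunner, D. Morozov. Vines and vineyards by updating persistence in linear time. SoCG 2006.
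20. T. K. Dey, T. Hou. Fast computation of zigzag persistence. ESA 2022.
21. V. de Silva, D. Morozov, M. Vejdemo-Johansson. Dualities in persistent (co)homology. *Inverse Problems* 27, 2011.
22. E. Kaltofen, B. D. Saunders. On Wiedemann's method of solving sparse linear systems. AAECC 1991.
23. G. Labahn, D. K. Choi, S. Cabay. The inverses of block Hankel and block Toeplitz matrices. *SIAM J. Comput.* 19, 1990.
24. P. Giorgi, C.-P. Jeannerod, G. Villard. On the complexity of polynomial matrix computations. ISSAC 2003.
25. S. Casacuberta, R. Kyng. Faster sparse matrix inversion and rank computation in finite fields. ITCS 2022.
26. I. Gohberg, P. Lancaster, L. Rodman. *Matrix Polynomials*. Academic Press, 1982.
27. A. Storjohann, S. Yang. Linear independence oracles and applications to rectangular and low rank linear systems. ISSAC 2014.
28. Subquadratic time matrix multiplication data structures beyond the dual exponent, with applications. arXiv:2612.46974.
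29. M. Henzinger, S. Krinninger, D. Nanongkai, T. Saranurak. Unifying and strengthening hardness for dynamic problems via the online matrix-vector multiplication conjecture. STOC 2015.

## A Analysis of the Exponent

**Published bounds.** Over every field one may take $\omega=2.372$ [11]. One may also take the exponent $2.045$ for dimensions $(N,N,N^{1/2})$ and $3.252$ for dimensions $(N^2,N,N)$ [12]. The optimal exponent is symmetric, homogeneous and subadditive in the logarithms of the three dimensions. Let $v=0.7161$ and $u=0.5678$. Then
$$(1,v,u)=0.2839\,(2,1,1)+0.2966\,(1,1,\tfrac12)+0.1356\,(1,1,1),$$
and
$$0.2839\cdot3.252+0.2966\cdot2.045+0.1356\cdot2.372<1.8515 .$$
So we may take $\omega(1,u,v)=1.8515$. The four terms of (2) are then at most $1.2839$, $1.2664$, $1.2839$ and $1.2837$. Thus $\rho=1.2839$ is admissible, and $(5+2\rho)/3=1.5226$.

**Characteristic zero.** For $1\ge v\ge u>v/(1+v)$, Theorem 1.1 of [14] allows any exponent larger than
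$$\frac{1+u+v}{2}+\frac14\Big(\frac vu+\frac uv+uv\Big).$$
For $v=0.746$ and $u=0.508$ this is less than $1.76$. The four terms of (2) are then at most $1.254$, $1.19$, $1.254$ and $1.252$, so $\rho=1.254$ is admissible.

**Schoolbook multiplication.** Take $u=v=1/2$, $\omega=3$ and $\omega(1,u,v)=2$. The four terms are $3/2$, $3/2$, $1$ and $3/2$.

**Lower limit.** A product must read its input, so $\omega(1,u,v)\ge1+v$. Every admissible $\rho$ therefore satisfies
$$4\rho\ \ge\ 2(2-v)+(u+v)+(1+v-u)=5 .$$
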